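\documentclass[10pt]{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\products}{\mathcal{P}}
\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\NI}{\noindent}
\newcommand{\HB}{\hfill{$\Box$}}

\title{Scheduling Unobserved Agents in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A social network game of Simon and Apt has the uniform FIP if a
scheduler, who only decides which agent moves next, can force the
agents into a (pure) Nash equilibrium. This scheduler sees the choices
of all agents. We ask how much of that information he needs.

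We show that it always suffices to see the indifferent agents, that
is, those who can have two best responses. With at most two products
he needs to see nobody: one sequence of $\mathcal{O}(n^3)$ calls works
for all networks with $n$ agents.

From three products on, observation matters. Deciding whether a
successful scheduler exists is EXPTIME-complete if he sees all agents,
EXPSPACE-complete if he sees none, and 2EXPTIME-complete if he sees one
designated agent. The first result determines the complexity of the
uniform FIP, which was known to be co-NP-hard. The lower bounds hold
for networks with three products, no source nodes and one indifferent
agent (two in the last case). Without indifferent agents the three
problems coincide and are PSPACE-complete.
\end{abstract}

\section{Introduction}

\subsection{Background}

In the threshold model of Apt and Markakis \cite{AM11} the members of a
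social network choose among competing products under the influence of
their neighbours. Simon and Apt \cite{SA12,SA15} turned this model into
a strategic game and examined what happens when the agents improve
their choices one at a time. The process may go on forever, even on a
cycle of three agents. On a cycle, however, it can always be brought to
an end by somebody who controls nothing but the order of the moves.

This observation led them to a new notion. A \emph{scheduler} looks at
the current choices and names an agent who can improve. How to improve
is up to the agent. A game has the \emph{uniform finite improvement
property} (uniform FIP) if some scheduler makes all such sequences of
moves finite. Simon and Apt proved that recognizing this property is
co-NP-hard, also for networks without source nodes. We know of no
better lower bound.

\subsection{Motivation}

One can think of a scheduler as a regulator who sends out invitations
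to renew a subscription. It is realistic that he cannot dictate the
answers. It is less realistic that he knows at every moment which
product every agent uses. So we ask: \emph{whom does a scheduler need
to see, and how hard is it to tell whether a given set of observed
agents is enough?}

We let the scheduler know the network and observe a fixed set $O$ of
agents. He may call any agent, and a call of an agent who cannot
improve has no effect. If $O$ contains everybody, we recover the
uniform FIP. If $O$ is empty, the scheduler is a timetable that can be
published in advance.

The answer depends on ties and on the number of products. Call an agent
\emph{indifferent} if in some situation he has two best responses. A
scheduler who sees the indifferent agents can do without all other
information, including the initial choices (Theorem~\ref{thm:ties}).
With two products a single timetable serves all networks of a given
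size (Theorem~\ref{thm:two}).

Our main result, Theorem~\ref{thm:main}, concerns the remaining case.
Three products and a single indifferent agent make the uniform FIP
EXPTIME-complete, so it provably has no polynomial time test. Under the
same restrictions the existence of a successful timetable is
EXPSPACE-complete, and the shortest one can be doubly exponentially
long (Theorem~\ref{thm:length}). With two indifferent agents, of whom
one is observed, the problem is 2EXPTIME-complete.

\subsection{Related work}

Apt and Simon \cite{AS15} classify weakly acyclic games by means of
schedulers that depend, for instance, on the history, on the current
joint strategy, or on the set of players who can improve. Milchtaich
\cite{Mil26} studies the related priority rules. In both cases one
needs to know who can improve, which our scheduler in general does not.
Various questions about the convergence of game dynamics are
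PSPACE-complete, see \cite{FP08,MS09,JLSW17}. These concern the
existence of a path of some kind, whereas here the scheduler plays
against the agents.

Closest to our timetables are the fixing words of Boolean networks of
Aracena, Gadouleau, Richard and Salinas \cite{AGRS20}. There the
updates are deterministic. They note that a fixing word exists as soon
as a fixed point is reachable from every state, and they construct a
word of cubic length that fixes all monotone networks.
Section~\ref{sec:special} adapts these two ideas to agents who choose
their own moves. For two products the existence of a Nash equilibrium
was shown in \cite{SA15}, and weak acyclicity of the related
coordination games with two colours in \cite{ASW22}.

The complexity classes that we meet are those of succinctly described
two-player games with perfect information \cite{CKS81,SC79} and with
incomplete information \cite{Rei84}. Our upper bounds and
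Lemma~\ref{lem:circuit} follow these works. What is new is the
simulation of such games by agents who only want to agree with their
neighbours, under an arbitrary order of calls and from an arbitrary
initial state. It borrows the dual-rail encoding and the return-to-zero
handshake from asynchronous circuit design, see \cite{SF01}, and the
network without a Nash equilibrium from \cite{SA12}.

\section{Preliminaries}

\subsection{Strategic games}

Consider a game with the players $V=\{1,\ldots,n\}$, finite strategy
sets $S_i$ and payoff functions $p_i$ on the set
$S=S_1\times\cdots\times S_n$ of \bfe{joint strategies}. A strategy $t$
of player $i$ is a \bfe{better response} given $s$ if
$p_i(t,s_{-i})>p_i(s)$, and a \bfe{best response} if it maximizes
$p_i(\cdot,s_{-i})$. In a \bfe{Nash equilibrium} nobody has a better
response. Player $i$ is \bfe{indifferent} if he has at least two best
responses to some $s_{-i}$.

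A \bfe{scheduler} in the sense of \cite{SA12} assigns to each $s$ that
is not a Nash equilibrium a player who has a better response. The game
has the \bfe{uniform FIP} if for some scheduler there is no infinite
sequence of joint strategies in which, at each step, the assigned
player switches to a better response.

\subsection{Social network games}

A \bfe{network} $\snet$ consists of a directed graph on the set $V$ of
\bfe{agents}, a weight $w_{ji}\in[0,1]$ for each edge $j\to i$, a finite
set $\products$ of \bfe{products}, a non-empty set
$P(i)\subseteq\products$ for each agent, and a \bfe{threshold}
$\theta(i,t)\in(0,1]$ for each $t\in P(i)$. The set of \bfe{neighbours}
of $i$ is $N(i):=\{j\mid j\to i\}$, and $\sum_{j\in N(i)}w_{ji}\leq 1$.
An agent without neighbours is a \bfe{source node}.

In the game $\game(\snet)$ we have $S_i:=P(i)\cup\{t_0\}$, where $t_0$
stands for abstaining and yields the payoff $0$. A source node gets a
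fixed positive payoff for each product. Any other agent $i$ who holds a
product $t$ gets
\[
p_i(s):=\sum_{j\in N(i),\ s_j=t} w_{ji}-\theta(i,t).
\]
In decision problems all numbers are rationals written in binary.

\subsection{Schedulers with limited observation}

When player $i$ is \bfe{called}, he switches to a better response of
his own choosing. If he has none, nothing changes. A \bfe{full call}
consists of $|S_i|-1$ consecutive calls of $i$. It leaves $i$ with a
best response.

For $O\subseteq V$ let $s_O$ be the restriction of $s$ to $O$. An
\bfe{$O$-scheduler} is a function $f$ that assigns a player to each
non-empty finite sequence of such restrictions. A \bfe{run} of $f$ is
an infinite sequence $s^0,s^1,\ldots$ in which $s^0$ is arbitrary and
$s^{k+1}$ is an outcome of calling $f(s^0_O,\ldots,s^k_O)$ in $s^k$. So
the scheduler remembers what he saw, but is not told whether a player
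outside $O$ has moved.

We call $f$ \bfe{successful} if each of its runs contains a Nash
equilibrium, and say that the game has the \bfe{$O$-FIP} if such an $f$
exists. No call changes a Nash equilibrium, and by K\"onig's lemma a
successful scheduler needs only a bounded number of calls. In
particular, a successful $\emptyset$-scheduler amounts to a finite
sequence of players. We refer to such sequences as \bfe{timetables}.

\begin{lemma}\label{lem:full}
For a finite game the following are equivalent.
\begin{enumerate}[(i)]
\item It has the uniform FIP.
\item It has the $V$-FIP.
\item If the players are called independently and uniformly at random,
then a Nash equilibrium is reached with probability $1$, for every
initial joint strategy and every way of choosing the better responses
on the basis of the past.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_0$ be the set of Nash equilibria. Obtain $W_{k+1}$ by adding to
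$W_k$ each $s$ in which some player has a better response and all his
better responses lead to $W_k$. Let $W:=\bigcup_k W_k$.

Suppose $W=S$. Selecting such a player in each
$s\in W_{k+1}\setminus W_k$ gives (i), which implies (ii). Whatever the
past, the next $|S|$ random calls follow this selection with
probability at least $n^{-|S|}$, which gives (iii). Suppose $W\neq S$.
Outside $W$ every call has an outcome outside $W$, so all three
statements fail.
\end{proof}

\section{Scheduling: special cases}
\label{sec:special}

We begin with two situations in which limited observation does no harm.

\begin{theorem}\label{thm:ties}
Suppose that $O$ contains all indifferent agents of a network $\snet$.
Then $\game(\snet)$ has the $O$-FIP iff it has the uniform FIP. In that
case $|\products|\cdot|S|^2$ calls suffice.
\end{theorem}

\begin{proof}
$(\Rightarrow)$ By Lemma~\ref{lem:full}, since the $O$-FIP implies the
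$V$-FIP.

\NI $(\Leftarrow)$ Let $f$ witness the uniform FIP. We use only full
calls. The outcome of a full call of $i$ is observed if $i\in O$, and
is the unique best response of $i$ otherwise. So for each hypothesis
about the initial joint strategy the scheduler can keep track of what
the current one would be. He discards a hypothesis when it conflicts
with an observation.

He treats the hypotheses one after another. As long as the present one
is not discarded and yields a joint strategy $s$ that is not a Nash
equilibrium, he makes a full call of $f(s)$. Under the hypothesis, this
moves $f(s)$ to a better response. By the choice of $f$ no joint
strategy repeats, so fewer than $|S|$ full calls are spent on each
hypothesis. The true one is never discarded, and after its turn the
agents are in a Nash equilibrium.
\end{proof}

With two products the scheduler does not even need to know the network.

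\begin{theorem}\label{thm:two}
For each $n$ there is a timetable of length at most $4n^3$ that is
successful for all networks with $n$ agents and at most two products.
\end{theorem}

\begin{proof}
A \emph{$k$-sweep} is the sequence $1,1,2,2,\ldots,k,k$. The timetable
consists of $2k$ consecutive $k$-sweeps for $k=1,\ldots,n$, in this
order. Each double call leaves the agent with a best response.

Order the strategies by $t_1<t_0<t_2$. When other agents move up, the
payoff for $t_1$ weakly decreases, that for $t_0$ stays the same, and
that for $t_2$ weakly increases. Call an agent \emph{rising} if he has
no better response below his current strategy. A rising agent thus
remains so when others move up. A double call of a rising agent does
not move him down and leaves him rising.

We show by induction that after the $k$-sweeps the agents $1,\ldots,k$
hold best responses. In the first $k$-sweep only agent $k$ can move. If
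he does not, we are done. Otherwise assume by symmetry that he moves
up. From then on $1,\ldots,k$ are rising after each double call of the
$k$-sweeps. If some sweep changes nothing, the claim holds. If each of
the $2k$ sweeps moves somebody up, then all $k$ agents end at $t_2$,
and for a rising agent this is a best response.
\end{proof}

This proof also applies if some of the sets $P(i)$ are empty.

\section{Scheduling: general case}

\begin{theorem}\label{thm:main}
Consider the following problems for a given network $\snet$.
\begin{enumerate}[(i)]
\item Deciding whether $\game(\snet)$ has the uniform FIP is
EXPTIME-complete. It is hard already with one indifferent agent.
\item Deciding whether $\game(\snet)$ has a successful timetable is
EXPSPACE-complete. It is hard already with one indifferent agent.
\item Deciding, given also $O$, whether $\game(\snet)$ has the $O$-FIP
is 2EXPTIME-complete. It is hard already with $|O|=1$ and two
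indifferent agents.
\item For networks without indifferent agents these three problems
coincide and are PSPACE-complete.
\end{enumerate}
All lower bounds hold for networks with three products and no source
nodes.
\end{theorem}

One reduction gives all four lower bounds. We first describe the
problem from which we reduce, then the components of the network, and
then the network itself.

\subsection{Circuit games}

A \bfe{circuit game} $\Gamma$ consists of a Boolean circuit
$F:\{0,1\}^{m+3}\to\{0,1\}^m$ and a state $x^0\in\{0,1\}^m$ whose first
bit is $0$. In round $j=0,1,\ldots$ the environment announces a bit
$\alpha_j$, the controller chooses a bit $\beta_j$, and the environment
secretly chooses a bit $\gamma_j$. The next state is
\[
x^{j+1}:=F(x^j,\alpha_j,\beta_j,\gamma_j).
\]
A strategy of the controller gives each $\beta_j$ as a function of
$\alpha_0,\ldots,\alpha_j$. It is \bfe{winning} if for all sequences
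$\alpha$ and $\gamma$ some $x^j$ is a \bfe{target}, that is, has the
first bit $1$. By K\"onig's lemma it then wins within a bounded number
of rounds. Each of the inputs $\alpha,\gamma$ may be absent from $F$,
in which case the corresponding bits are taken to be $0$.

The next lemma restates results of \cite{CKS81,Rei84} in the form that
we need.

\begin{lemma}\label{lem:circuit}
Deciding whether the controller has a winning strategy is
2EXPTIME-hard. It is EXPSPACE-hard if $\alpha$ is absent, EXPTIME-hard
if $\gamma$ is absent, and PSPACE-hard if both are absent.
\end{lemma}

\begin{proof}
Alternating Turing machines with polynomial and exponential space
accept exactly the languages in EXPTIME and 2EXPTIME, respectively
\cite{CKS81}. We may assume one tape, binary branching, and that all
computations halt. For polynomial space let $x$ store the
configuration, let $\alpha$ select the universal and $\beta$ the
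existential transitions, and let the accepting configurations lead to a
target.

For exponential space the controller spells out the successive
configurations using the bits $\beta$, with the state of the machine
attached to the scanned cell. After each configuration one round is
used to select a transition as above. The state $x$ keeps the current
address and the state of the machine, and checks that the first
configuration is the initial one. The bits $\gamma$ serve to mark, at
most once, a cell that is being written. Then $x$ records its address,
the symbols in it and in the adjacent cells, and the next selected
transition. These determine the symbol at the same address in the next
configuration, which is compared with the written one. All this takes
polynomially many bits. A failed check or a rejecting configuration
leads to a sink. Completing an accepting configuration leads to a
target.

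If the machine accepts, the controller wins by writing truthfully.
Conversely, what he writes does not depend on $\gamma$, and his first
error is caught for a suitable $\gamma$. So a winning strategy writes
truthfully up to an accepting configuration, whatever the universal
transitions are, and the machine accepts.

For deterministic machines neither construction uses $\alpha$.
\end{proof}

\subsection{Switches and choosers}

From now on $\products=\{t_1,t_2,t_3\}$. A joint strategy is
\bfe{proper} if nobody holds $t_0$. A \bfe{switch} is an agent with two
products, referred to as \emph{on} and \emph{off}. There are six
\bfe{types} of switches, which we number modulo $6$:
\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
type & 0 & 1 & 2 & 3 & 4 & 5\\
\hline
on  & $t_1$ & $t_1$ & $t_2$ & $t_2$ & $t_3$ & $t_3$\\
off & $t_2$ & $t_3$ & $t_3$ & $t_1$ & $t_1$ & $t_2$\\
\hline
\end{tabular}
\end{center}
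We treat a switch as a Boolean variable that is true when it is on. Let
$u$ and $y$ be different switches. The literal $y$ is \bfe{admissible}
for $u$ if their types differ by $0$ or $\pm1$. Otherwise $\neg y$ is
admissible for $u$. A \bfe{rule} for $u$ is a formula
\[
\lambda_1\circ_1(\lambda_2\circ_2(\cdots\circ_{k-1}\lambda_k)),
\qquad \circ_j\in\{\wedge,\vee\},
\]
with admissible literals on distinct switches. We also allow the
conjunction of such a formula with one test `$d$ holds $t$', where $t$
is the on product of $u$ and $d$ is a \bfe{chooser}. A chooser is an
agent with all three products, to whom a switch of type $0$ is assigned
as his \bfe{trigger}.

\begin{lemma}\label{lem:switch}
Given switches with rules and choosers with triggers, one can add six
agents and construct in polynomial time a network without source nodes
with the following properties.
\begin{enumerate}[(a)]
\item Only the choosers are indifferent.
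\item A call in a proper joint strategy yields a proper one and does
not move the added agents. A called switch takes the value of its rule.
The only best response of a chooser is $t_1$ if his trigger is on, and
his best responses are $t_2$ and $t_3$ if it is off.
\item There is a fixed sequence of calls after which, from any initial
joint strategy, either the joint strategy is proper, or some product is
held by nobody and is never a better response again.
\end{enumerate}
\end{lemma}

\begin{proof}
We use integer weights, and at the end divide all weights and
thresholds by one large number. For each product $t_k$ add two agents
with the product set $\{t_k\}$ and the threshold $1$. Each is the only
neighbour of the other, with the weight $2$. One of them is the
\emph{anchor} of $t_k$.

A chooser gets an edge of weight $6$ from each anchor, an edge of
weight $2$ from his trigger, and the thresholds $4,5,3$ for
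$t_1,t_2,t_3$. In a proper joint strategy his payoffs for these
products are $4,1,3$ if the trigger is on and $2,3,3$ if it is off.

Consider a switch $u$. Among its neighbours other than the anchors, let
$D$ be the weight of those holding the on product of $u$ minus the
weight of those holding its off product. By the table, when a switch
$y$ goes from off to on, $D$ changes by $\sigma w_{yu}$, where
$\sigma=2,1,-1,-2$ if the types differ by $0,\pm1,\pm2,3$,
respectively. Give the edge that corresponds to $\lambda_j$ the weight
$2^{k-j+1}/|\sigma|$. In a proper joint strategy $D$ is then a constant
plus twice the number with the binary digits $\lambda_1\ldots\lambda_k$.
The formula holds iff this number is at least the one whose last digit
is $1$ and whose $j$th digit, for $j<k$, is $1$ exactly when $\circ_j$
is $\wedge$. So it holds iff $D\geq T$ for a suitable integer $T$. To
add a test of a chooser, give his edge an integer weight $K$ larger
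than all values of $|D-T|$ so far and replace $T$ by $T+K$.

Let the thresholds of $u$ for on and off be $M+T+\frac13$ and
$M+\frac23$, with an integer $M$ so large that both exceed the total
weight of these edges. Finally add edges from the anchors of the two
products of $u$, with a common integer weight that exceeds both
thresholds. In a proper joint strategy the payoff for on minus that for
off is $D-T+\frac13$, which is positive iff the rule holds. The payoffs
for on, off and $t_0$ always differ modulo $1$. This gives (a).

For every switch and chooser, a product has a positive payoff if its
anchor holds it and a negative payoff otherwise. This gives (b). For
(c), call the two agents of each added pair. They now agree and never
move again. Then make a full call of everybody else. If no anchor
abstains, the result is proper. Otherwise each agent holds a strategy
whose payoff stays non-negative, while the products of the abstaining
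anchors have a negative payoff forever.
\end{proof}

\begin{example}\label{exa:osc}
\rm
Take switches $o_0,o_2,o_4$ of types $0,2,4$ with the rules
$o_4:=\neg o_0$, $o_2:=\neg o_4$ and $o_0:=\neg o_2$. They behave like
the triangle in \cite[Example~2]{SA12}: in each proper joint strategy
one of them has a better response. Calling $o_4,o_2,o_0$ in this order
reverses $o_0$. We refer to these three calls as a \bfe{toggle}. \HB
\end{example}

\subsection{The network}

Fix a circuit game $\Gamma$. We represent each bit by two wires, one
for each of its values. By De Morgan's laws $F$ becomes a circuit of
binary AND and OR gates without constants. We lay it out on a ring of
\bfe{layers} $0,\ldots,L-1$, where $L\geq24$ is a sufficiently large
multiple of $6$. Each gate has a \bfe{condition}, which requires one or
both of its inputs in the preceding layer to be on. A wire that skips
layers is tacitly subdivided by gates that copy their single input.

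Layer $0$ contains the gates $X_i^0,X_i^1$ for the $i$th bit of the
state, $1\leq i\leq m$, and a gate $e$ that copies itself through a
wire running once around the ring. The bits $\alpha$ and $\beta$ are
represented by the gates $A^0,A^1$ and $B^0,B^1$. They are read from a
chooser $d_A$ and a switch $z$ as follows.
\begin{center}
\begin{tabular}{|c|c|l||c|c|l|}
\hline
gate & layer & condition & gate & layer & condition\\
\hline
$A^*$ & 1 & $e\wedge(d_A\text{ holds }t_1)$   & $B^*$ & 8  & $e\wedge\neg z$\\
$A^0$ & 2 & $A^*\wedge(d_A\text{ holds }t_2)$ & $B^1$ & 9  & $B^*\wedge z$\\
$A^1$ & 4 & $A^*\wedge(d_A\text{ holds }t_3)$ & $B^0$ & 18 & $e\wedge\neg z$\\
\hline
\end{tabular}
\end{center}
The bit $\gamma$ is read from a chooser $d_C$ by gates $C^*,C^0,C^1$
defined like $A^*,A^0,A^1$. If $\alpha$ or $\gamma$ is absent, we omit
its chooser and its gates. The circuit occupies the layers
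$19,\ldots,L-1$, and the gates $X_i^b$ copy its outputs.

For $r$ modulo $6$ the \bfe{register} $R_r$ consists of all layers
congruent to $r$ and of one more gate $q_r$, its \bfe{pilot}, whose
condition is empty. The gates of $R_r$ are switches of type $r$. A
register is \bfe{idle} if all its gates are off, and we write
$\idle(R_r):=\bigwedge_{y\in R_r}\neg y$. A gate of $R_r$ with the
condition $\varphi$ has the rule
\begin{equation}\label{eq:rule}
q_{r-1}\wedge\idle(R_{r-2})\wedge\neg v_r\wedge\varphi,
\end{equation}
where $\neg v_r$ is omitted for $r\in\{0,5\}$. The exception are the
\bfe{initial gates}, namely $q_0$, $e$ and the gates $X_i^b$ with
$x^0_i=b$. Their rule is the disjunction of $v_1$ and \eqref{eq:rule}.

The remaining switches are listed below. The chain $v_4,\ldots,v_1$
restarts the computation, and $\ell,\ell'$ record that a target was
reached.
\begin{center}
\begin{tabular}{|c|c|l|}
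\hline
switch & type & rule\\
\hline
$v_4$ & 2 & $\neg\ell\wedge\idle(R_4)\wedge\idle(R_5)\wedge\idle(R_0)$\\
$v_k$, $k=1,2,3$ & $k-2$ & $v_{k+1}\wedge\idle(R_k)$\\
$z$ & 4 & $\neg e$\\
$\ell$ & 0 & $\ell'\vee X_1^1$\\
$\ell'$ & 0 & $\ell$\\
$o_4$ & 4 & $\neg\ell\wedge\neg o_0$\\
$o_2$ & 2 & $\neg o_4$\\
$o_0$ & 0 & $\neg o_2$\\
\hline
\end{tabular}
\end{center}
The trigger of $d_A$ is $o_0$ and the trigger of $d_C$ is $e$.

Comparing the types shows that all literals are admissible. The tests
of the choosers occur in gates of types $1,2,4$, whose on products are
$t_1,t_2,t_3$. So Lemma~\ref{lem:switch} yields a network
$\snet_\Gamma$. We put $O:=\{d_A\}$ if $\alpha$ is present and
$O:=\emptyset$ otherwise.

\subsection{From a controller to a scheduler}

\begin{lemma}\label{lem:complete}
If the controller has a winning strategy in $\Gamma$, then
$\game(\snet_\Gamma)$ has the $O$-FIP.
\end{lemma}

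\begin{proof}
Fix a strategy that wins within $N$ rounds. We describe two procedures
and their effect on proper joint strategies.

\smallskip
\NI\emph{Clearing.} Call $q_1$ and then all gates of
$R_2,R_3,R_4,R_5,R_0,R_1$, register by register. After the first call
either $q_1$ is off or $q_0$ is on, so $R_2$ becomes idle. Hence so do
$R_3$, $R_4$ and $R_5$. The initial gates then take the value of $v_1$,
and the rest of $R_0$ goes off. As $q_0\wedge\neg v_1$ is now false,
$R_1$ becomes idle. So in the end exactly the initial gates are on if
$v_1$ is on, and no gate is on otherwise.

\smallskip
\NI\emph{Simulation.} Suppose that $\ell,\ell',v_1,\ldots,v_4$ are off,
and that the gates that are on are $q_0$, $e$ and those $X_i^b$ that
describe a state $x^j$. For $g=1,\ldots,L$, \emph{step $g$} calls all
gates of $R_g$ and then all gates of $R_{g-1}$. By induction, it turns
$q_g$ on, evaluates the conditions in layer $g \bmod L$, and leaves all
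other gates off. We insert the following calls, omitting those that
concern an absent chooser.
\begin{itemize}
\item Before step $1$ call $z$ and make full calls of both choosers. If
$d_A$ does not hold $t_1$, toggle and make another full call of $d_A$.
Now $z$ is off, the triggers are on, and the choosers hold $t_1$.
\item After step $1$ toggle and make full calls of both choosers. The
triggers are off, so each chooser takes $t_2$ or $t_3$. Reading these
as $0$ and $1$ defines $\alpha_j$ and $\gamma_j$. The scheduler sees
$\alpha_j$.
\item After step $8$ call $z$ iff the strategy prescribes $\beta_j=1$.
This call turns $z$ on.
\item After step $L$ call $\ell$ and $\ell'$.
\end{itemize}
For each of the three bits exactly the correct gate goes on. So after
step $L$ layer $0$ describes $x^{j+1}$. If this is a target, then
$\ell$ and $\ell'$ go on and stay on forever. Otherwise the initial
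assumption holds for $x^{j+1}$. The simulation consists of $N$ such
rounds and thus ends with $\ell$ and $\ell'$ on. The scheduler carries
it out whether or not the initial assumption holds, reading an
unexpected $t_1$ as $0$.

\smallskip
The whole scheduler works in four phases.
\begin{enumerate}[1.]
\item Make the calls of Lemma~\ref{lem:switch}(c). Then call $\ell$ and
$\ell'$.
\item Do the following twice: clear, call $v_4,v_3,v_2,v_1$, and
simulate.
\item Call $v_4,v_3,v_2,v_1$, clear, call $o_4,o_2,o_0,z$, and make full
calls of the choosers.
\item Follow the timetable of Theorem~\ref{thm:two}.
\end{enumerate}

If a product drops out in Phase 1, then Phase 4 reaches a Nash
equilibrium of the game without this product. Since the product is not
a better response, this is a Nash equilibrium of the whole game.

Otherwise after Phase 1 the joint strategy is proper and $\ell,\ell'$
agree. They are always called together, so suppose that they are off at
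the start of a pass of Phase 2. If $v_1$ is on, then clearing leaves
exactly the initial gates on, all $v_k$ go off, and the simulation
turns $\ell,\ell'$ on. If $v_1$ is off, then clearing leaves no gate on
and all $v_k$ go on, so the next pass starts with $v_1$ on. In all
cases $\ell,\ell'$ are on after Phase 2.

In Phase 3 all $v_k$ and all gates go off, $o_4$ and $o_0$ go off, and
$o_2$ and $z$ go on. Now each switch agrees with its rule and the
choosers hold best responses. This is a Nash equilibrium.
\end{proof}

\subsection{From a scheduler to a controller}

A scheduler does not have to follow the above procedure. He can try to
mix the remains of different computations. Also, by calling $X_i^0$
early and $X_i^1$ late he can make the speed of the computation depend
on a bit that he does not see. A well-timed call of $z$ might then
produce a value of $\beta$ that depends on this bit. We have to exclude
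both possibilities.

Fix a successful $O$-scheduler $f$. We consider only its runs from the
proper joint strategy in which all switches are off and the choosers
hold $t_1$.

\begin{lemma}\label{lem:restart}
Whenever $v_1$ is on, all gates that are on are initial.
\end{lemma}

\begin{proof}
We show the following invariant for $k=1,\ldots,4$: if $v_k$ is on,
then $R_k,\ldots,R_5$ are idle and only initial gates are on in $R_0$.
When $v_k$ goes on, this follows from its rule and, for $k<4$, from the
invariant for $k+1$. While $v_k$ is on, it blocks $R_k$. The registers
$R_{k+1},\ldots,R_5$ stay idle because the preceding pilots are off.
Since $q_5$ is off, only initial gates can go on in $R_0$.
\end{proof}

Call a joint strategy \bfe{fresh} if $\ell,\ell'$ are off and all gates
that are on are initial. Our runs start in a fresh joint strategy. By
Example~\ref{exa:osc}, $\ell$ is on in every proper Nash equilibrium.
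So no run is fresh infinitely often. Hence some finite prefix of a run
ends in a fresh joint strategy and cannot be extended to a longer
prefix that does. Fix such a prefix and call its end \emph{time $0$}.

In a run that extends this prefix, the \bfe{attempt} is the part from
time $0$ until $\ell$ first goes on. It is finite, since $f$ is
successful. All its calls are made while $\ell$, $\ell'$ and $v_1$ are
off. Indeed, $\ell'$ cannot go on before $\ell$, and after time $0$ the
claim about $v_1$ follows from Lemma~\ref{lem:restart} and the choice
of the prefix. If $v_1$ were on at time $0$, then by the same lemma the
next joint strategy would be fresh, since $X_1^1$ is not initial. So
during an attempt all gates follow the rule \eqref{eq:rule}.

We measure the progress of an attempt in two ways. First, the gates
that are on at time $0$ have \bfe{generation} $0$. Each time a gate of
$R_r$ goes from off to on, it receives the generation of $q_{r-1}$ plus
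one, and keeps it while it stays on. So the generations in $R_r$ are
congruent to $r$ modulo $6$. Second, the \bfe{clock} shows $0$ at time
$0$ and advances from $\tau$ to $\tau+1$ whenever $q_{\tau+1}$ is
called. The clock depends only on the sequence of calls, and not on
their outcomes. The next lemma shows that the two measures nevertheless
stay close.

\begin{lemma}\label{lem:clock}
The following holds during an attempt.
\begin{enumerate}[(a)]
\item If $h$ is the largest generation assigned so far, then all gates
that are on have generation $h-1$ or $h$. The generations are assigned
in a non-decreasing order.
\item When a gate receives generation $g\geq1$, all gates that are on
in the preceding register have generation $g-1$. A gate of generation
$g$ is a pilot or lies in layer $g\bmod L$.
\item A call that assigns generation $g\geq1$ is made when the clock
shows a value in $[g-1,g+4]$.
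\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction the next gate to go on receives generation $h$ or
$h+1$. In the second case $R_{h-1}$ is idle by \eqref{eq:rule}, so no
gate of generation $h-1$ is on.

\smallskip
\NI(b) By (a) the gates that are on in one register have the same
generation, which gives the first claim. The second one follows by
induction on $g$, since each gate other than a pilot needs an input
from the preceding layer.

\smallskip
\NI(c) Before generation $g$ is assigned, the pilots
$q_1,\ldots,q_{g-1}$ must have received the generations $1,\ldots,g-1$
in this order. So the clock shows at least $g-1$.

For the upper bound we prove by induction on $g\geq-1$ that once the
clock has reached $g+6$, no pilot of generation $g$ is ever on. This is
vacuous for $g=-1$. Let $g\geq0$. From the moment the clock reaches
$g+5$ no pilot of generation $g-1$ is on, so generation $g$ is not
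assigned any more. The clock advances to $g+6$ by a call of $q_g$.
Suppose that $q_g$ is then on with generation $g$. If $q_{g-1}$ were
on, by (a) it would have generation $g-1$. So it is off and the call
turns $q_g$ off. This completes the induction.

Assigning generation $g$ requires a pilot of generation $g-1$, so it
happens before the clock reaches $g+5$.
\end{proof}

\begin{lemma}\label{lem:sound}
If some $O$-scheduler reaches a Nash equilibrium of
$\game(\snet_\Gamma)$ within $N$ calls in every run, then the
controller has a strategy in $\Gamma$ that wins within $N$ rounds.
\end{lemma}

\begin{proof}
Take this scheduler as $f$. For infinite bit sequences $\alpha,\gamma$
let $\rho(\alpha,\gamma)$ be the following extension of the fixed
prefix. Only the choosers have any freedom, and we let them always move
to a best response. If $d_A$ has to choose between $t_2$ and $t_3$
while the clock is in $[jL,(j+1)L)$, he takes $t_2$ if $\alpha_j=0$ and
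$t_3$ if $\alpha_j=1$. The chooser $d_C$ uses $\gamma_j$ in the same
way.

While $\ell$ is off, the strategies of $o_0,o_2,o_4$ and $d_A$ are
determined by $\alpha$ and by the calls made so far. Let
$\kappa(\alpha)$ be the infinite sequence of calls that $f$ makes after
time $0$ when its observations are generated by these agents alone,
with $\ell$ kept off. For every $\gamma$ the calls of the attempt in
$\rho(\alpha,\gamma)$ form a prefix of $\kappa(\alpha)$. Put
\[
\beta_j=1\quad\text{iff}\quad
\kappa(\alpha)\text{ calls $z$ while the clock is in }[jL+7,\,jL+13].
\]
The calls made before the clock reaches $(j+1)L$ depend only on
$\alpha_0,\ldots,\alpha_j$. So this defines a strategy of the
controller.

Fix $\alpha,\gamma$ and let $x^0,x^1,\ldots$ be the resulting states of
$\Gamma$. We check that the attempt in $\rho(\alpha,\gamma)$ reads only
correct bits, using Lemma~\ref{lem:clock} throughout.

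\smallskip
\NI\emph{Case 1.} $A^0$ receives generation $jL+2$, or $A^1$ receives
generation $jL+4$. Then $d_A$ holds $t_2$, respectively $t_3$, and the
clock is at most $jL+8$. Earlier $A^*$ received generation $jL+1$. At
that moment $d_A$ held $t_1$ and the clock was at least $jL$. So $d_A$
made his choice using $\alpha_j$, and $\alpha_j=0$, respectively
$\alpha_j=1$. The same argument applies to $C^0$, $C^1$ and $\gamma_j$.

\smallskip
\NI\emph{Case 2.} $B^1$ receives generation $jL+9$. Then $z$ is on and
the clock is at most $jL+13$. Earlier $B^*$ received generation $jL+8$.
At that moment $z$ was off and the clock was at least $jL+7$. So $z$
was called in between, and $\beta_j=1$.

\smallskip
\NI\emph{Case 3.} $B^0$ receives generation $jL+18$. Then $z$ is off
and the clock is at least $jL+17$. Suppose that $\beta_j=1$. Then $z$
was called earlier, with the clock at least $jL+7$. The attempt has
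passed through generation $jL+2$, which was assigned with the clock at
most $jL+6$, and so before this call of $z$. Thus from this call until
the call of $B^0$ all gates that are on have generations in
$[jL+1,jL+18]$. None of these is a multiple of $L$, so $e$ is off
throughout. Hence $z$ is on after its call and stays on, a
contradiction. So $\beta_j=0$.

\smallskip
We now show by induction on $j$ that $X_i^b$ can have generation $jL$
only if $x^j_i=b$. For $j=0$ this holds because the joint strategy at
time $0$ is fresh. Assume it for $j$. By the three cases, all inputs of
the circuit that are on with a generation in $[jL,jL+18]$ are true in
the encoding of $(x^j,\alpha_j,\beta_j,\gamma_j)$. The circuit is
monotone. So by Lemma~\ref{lem:clock}(b) and induction on the layers,
each of its gates that receives a generation in $(jL,(j+1)L]$ is true
on this input. This gives the claim for $j+1$.

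The attempt ends within $N$ calls, by a call of $\ell$ made while
$\ell'$ is off. So $X_1^1$ is then on, with some generation $jL\leq N$,
and $x^j$ is a target.
\end{proof}

\NI\emph{Proof of Theorem~\ref{thm:main}.}
By Lemmas~\ref{lem:complete} and \ref{lem:sound} the controller has a
winning strategy in $\Gamma$ iff $\game(\snet_\Gamma)$ has the $O$-FIP.
The network $\snet_\Gamma$ is computable in polynomial time and has
three products and no source nodes. It has one indifferent agent for
each of the inputs $\alpha,\gamma$ that is present. If $\alpha$ is
absent, then $O=\emptyset$. If $\gamma$ is absent, then $O$ contains
all indifferent agents, so by Theorem~\ref{thm:ties} the $O$-FIP is the
uniform FIP. The four lower bounds now follow from
Lemma~\ref{lem:circuit}.

We turn to the upper bounds. The number $|S|$ is at most exponential in
the size of the network. For (i) it suffices to compute the set $W$
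from the proof of Lemma~\ref{lem:full}.

For (iii) we use the subset construction of \cite{Rei84}. The
\emph{classes} of a set $K\subseteq S$ are its parts under the relation
$s_O=s'_O$. Call $K$ \emph{$0$-good} if it consists of Nash equilibria.
Call it \emph{$(k+1)$-good} if for some $i$ all classes of the set of
outcomes of calling $i$ in the elements of $K$ are $k$-good. By
induction, a set with a single class is $k$-good iff some $O$-scheduler
reaches a Nash equilibrium within $k$ calls from all its elements. So
the game has the $O$-FIP iff each class of $S$ is $k$-good for some
$k$. This can be decided in time polynomial in $2^{|S|}$.

For $O=\emptyset$ no set is split, and the question is whether a
$0$-good set is reachable from $S$ in a graph on the subsets of $S$. By
Savitch's theorem this takes space polynomial in $|S|$, which gives
(ii).

In (iv) the problems coincide by Theorem~\ref{thm:ties}. The uniform
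FIP implies that from each joint strategy some sequence of best
responses leads to a Nash equilibrium. If best responses are unique,
then a $V$-scheduler can enforce such a sequence by full calls, so the
converse holds too. This condition can be checked in polynomial space.
\HB

\section{Timetables and the uniform FIP}

The same networks show what a scheduler can lose by seeing nobody.
First, he may be unable to succeed at all.

\begin{example}
\rm
Let $\Gamma$ be a circuit game without $\alpha$ in which a target is
reached iff $\beta_1=\gamma_0$. The controller cannot win, so by
Lemma~\ref{lem:sound} no timetable is successful for $\snet_\Gamma$. A
scheduler who sees $d_C$ can carry out the procedure of
Lemma~\ref{lem:complete} with $\beta_1:=\gamma_0$. So
$\game(\snet_\Gamma)$ has the uniform FIP. \HB
\end{example}

Second, he may need much more time. Suppose that there are three
products and that the uniform FIP holds. A scheduler who sees everybody
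needs fewer than $|S|\leq4^n$ calls. If nobody is indifferent, then by
Theorem~\ref{thm:ties} a timetable of length $3\cdot16^n$ is enough.

\begin{theorem}\label{thm:length}
If a successful timetable exists, then there is one of length at most
$2^{|S|}$. For some $c>0$ and infinitely many $n$ there is a network
with $n$ agents, three products and one indifferent agent that has a
successful timetable, but none of length less than $2^{2^{n^c}}$.
\end{theorem}

\begin{proof}
A shortest path in the above graph on the subsets of $S$ gives the
first claim. For the second one take a deterministic machine that on an
input of length $k$ counts through all binary words of length $2^k$ and
then accepts. The proof of Lemma~\ref{lem:circuit} yields a circuit
game $\Gamma$ without $\alpha$, of size polynomial in $k$. The
controller can win it, but only by writing out the whole computation,
which takes at least $2^{2^k}$ rounds. By Lemmas~\ref{lem:complete} and
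\ref{lem:sound}, $\snet_\Gamma$ has a successful timetable and each
such timetable has length at least $2^{2^k}$. The number of agents is
polynomial in $k$, and by the first claim it is unbounded.
\end{proof}

\section{Concluding remarks}

We asked how much a scheduler has to see in order to lead a social
network to a Nash equilibrium. The table collects the answers for
networks with $n$ agents. Its first three rows concern the existence of
a successful scheduler. The last one gives the worst-case length of a
shortest successful timetable, when there is one.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & at most two & no indifferent & arbitrary\\
 & products & agents & \\
\hline
sees everybody   & always exists & PSPACE-complete & EXPTIME-complete\\
sees nobody      & always exists & PSPACE-complete & EXPSPACE-complete\\
sees a given set & always exists & PSPACE-complete & 2EXPTIME-complete\\
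\hline
timetable length & at most $4n^3$ & at most exponential & doubly exponential\\
\hline
\end{tabular}
\end{center}

By Lemma~\ref{lem:full} the first row also applies to a question that
involves no scheduler. It is EXPTIME-complete to decide whether agents
who revise their choices in a uniformly random order reach a Nash
equilibrium almost surely, whatever their initial choices and whichever
better responses they select.

Our networks use unequal weights and agents with many neighbours. We do
not know whether the lower bounds persist when all neighbours of an
agent have the same weight, or when their number is bounded. It would
also be interesting to study a scheduler who sees no products, but
learns after each call whether the called agent has moved.

\begin{thebibliography}{99}

\bibitem{AM11}
K.~R. Apt and E.~Markakis.
Diffusion in social networks with competing products.
In \emph{Proc. SAGT 2011}, LNCS 6982, pages 212--223. Springer, 2011.

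\bibitem{AS15}
K.~R. Apt and S.~Simon.
A classification of weakly acyclic games.
\emph{Theory and Decision}, 78:501--524, 2015.

\bibitem{ASW22}
K.~R. Apt, S.~Simon, and D.~Wojtczak.
Coordination games on weighted directed graphs.
\emph{Mathematics of Operations Research}, 47, 2022. arXiv:1910.02693.

\bibitem{AGRS20}
J.~Aracena, M.~Gadouleau, A.~Richard, and L.~Salinas.
Fixing monotone Boolean networks asynchronously.
\emph{Information and Computation}, 274, 2020. arXiv:1802.02068.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
Alternation.
\emph{Journal of the ACM}, 28:114--133, 1981.

\bibitem{FP08}
A.~Fabrikant and C.~H. Papadimitriou.
The complexity of game dynamics: BGP oscillations, sink equilibria, and
beyond.
In \emph{Proc. SODA 2008}.

\bibitem{JLSW17}
A.~D. Jaggard, N.~Lutz, M.~Schapira, and R.~N. Wright.
Dynamics at the boundary of game theory and distributed computing.
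\emph{ACM Transactions on Economics and Computation}, 5, 2017.
arXiv:1509.02955.

\bibitem{Mil26}
I.~Milchtaich.
Potentials and weak potentials in acyclic and weakly acyclic games.
arXiv:2608.25966, 2026.

\bibitem{MS09}
V.~S. Mirrokni and A.~Skopalik.
On the complexity of Nash dynamics and sink equilibria.
In \emph{Proc. ACM EC 2009}.

\bibitem{Rei84}
J.~H. Reif.
The complexity of two-player games of incomplete information.
\emph{Journal of Computer and System Sciences}, 29:274--301, 1984.

\bibitem{SA12}
S.~Simon and K.~R. Apt.
Choosing products in social networks.
In \emph{Proc. WINE 2012}. arXiv:1202.2209.

\bibitem{SA15}
S.~Simon and K.~R. Apt.
Social network games.
\emph{Journal of Logic and Computation}, 25, 2015. arXiv:1211.5938.

\bibitem{SF01}
J.~Spars{\o} and S.~Furber, editors.
\emph{Principles of Asynchronous Circuit Design: A Systems Perspective}.
Kluwer, 2001.

\bibitem{SC79}
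L.~J. Stockmeyer and A.~K. Chandra.
Provably difficult combinatorial games.
\emph{SIAM Journal on Computing}, 8:151--174, 1979.

\end{thebibliography}

\end{document}
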